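# How Accurate Must the First Step Be? Margin–Rate Thresholds for the Gini of Predictions and the AUC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escanciano and Terschuur estimate the Gini coefficient of predicted income and the AUC at the root-$n$ rate. They assume a pairwise margin condition with exponent $\beta$ and no ties, together with an $L_q$ rate for the first step. We determine which rates *any* estimator needs when outcomes are bounded and only the $L_q$ error of the first step is known. For $\beta<2$ their rate is necessary; for $q=2$ and $\beta=1$ it is $n^{-3/8}$. For $2\le\beta<3$ and $1<q<\infty$ we find a strictly weaker rate that is necessary and sufficient, including its logarithmic factor. For $\beta\ge3$, root-$n$ consistency requires no first-step accuracy. We also solve the problem for atomless covariates, where $n^{-3/8}$ becomes $n^{-5/16}$. Whenever the necessary rate is violated, each estimator fails at some distribution that does not change with $n$.

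## 1. Introduction

Debiased Machine Learning (DML) is attractive because it asks little of the learner used in the first step. For smooth functionals, a mean-square error of order $o(n^{-1/4})$ is usually enough. Inequality of Opportunity (IOp) and the Area Under the ROC Curve (AUC) are not smooth, because they depend on how predictions are ordered.

To describe the problem, let $\gamma_0(x)=\mathbb E[Y\mid X=x]$ and let $X'$ be an independent copy of $X$. Both parameters are simple functions of $\mathbb E[Y]$ and
$$A_0=\mathbb E|\Delta_0|,\qquad \Delta_0=\gamma_0(X)-\gamma_0(X').$$
Escanciano and Terschuur (2022, Section 5.1.1), henceforth ET, assume that distinct covariate values are almost surely not tied and that $P(0<|\Delta_0|\le t)=O(t^\beta)$. They prove asymptotic normality of a debiased U-statistic when the first step has $L_q$ error $o_p(n^{-\rho_{q\beta}})$, where
$$\rho_{q\beta}=\frac{1+\beta/q}{2(1+\beta)}.\tag{1.1}$$
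For $q=2$ this exponent always exceeds $1/4$. Their analysis leaves open whether the excess is due to the proof, to the estimator, or to the problem.

Our main contribution is to answer this question for bounded outcomes. For $\beta<2$, no estimator can improve on (1.1). For $2<\beta<3$ and $q>1$, a polynomially slower first step suffices. The ET estimator can fail with such a first step, but a simple modification succeeds. For $\beta\ge3$, the first step can be discarded. Thus, in mean square, $n^{-1/4}$ is insufficient for every $\beta<3$ and unnecessary for every $\beta\geq3$.

The transitions occur because a *pairwise* margin condition is also a packing constraint. When $\beta>1$, it forces the covariates to be discrete and limits how many rare cells can have similar predictions. Prediction errors then have only so many cells in which to hide from the data.

We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). They and Jin and Syrgkanis (2024) show that first-order debiasing is optimal for several smooth functionals. Jin, Mackey and Syrgkanis (2025) and Gu, Yin, Cai and Fan (2026) study when it can be improved in partially linear models. None of these papers treats a kink under a margin condition. In the ranking literature, Clémençon, Lugosi and Vayatis (2008) observe that a strong pairwise noise condition forces a discrete score, and Clémençon and Robbiano (2011) study plug-in rules under a margin condition that is uniform in one member of the pair. The bias bound behind (1.1) parallels the comparison inequalities of Audibert and Tsybakov (2007).

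Our logarithmic factors come from trigonometric approximation and moment matching, which are due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). The closest recent result is by Lin, He, Liang and Chen (2026). They find exact rates for kinks and jumps of binomial mixtures under a margin condition, also using localized moment-matching measures. In their problem the location of the kink is known, the cell sizes are given, and there is no first step. Here the kink is located at the other member of the pair, and the least favorable cell sizes are determined by the margin condition itself.

Section 2 sets up the problem and the estimators. Section 3 states the results, and Section 4 applies them to IOp and the AUC. The appendices contain all proofs.

## 2. Methodology

### 2.1 The estimation problem

We observe i.i.d. data $W_i=(Y_i,X_i)$, $i=1,\dots,n$, with $X_i\in\mathbb R^d$. The draws $X,X'$ are independent of the sample and have law $P_X$. We call $\gamma_0(x)$ the *score*, write $p(x)=P(X=x)$, and call the atoms of $P_X$ *cells*. Fix $\beta>0$, $q\in[1,\infty]$ and $M\ge100\cdot8^\beta$, with $1/\infty=0$.

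**Assumption 1.** $Y\in[0,1]$, $\mathbb E[Y]\in[1/4,3/4]$, and
$$P(X\ne X',\ |\Delta_0|\le t)\le Mt^\beta\quad\text{for all }t>0.\tag{2.1}$$

Condition (2.1) combines the no-ties and margin conditions of ET.

**Assumption 2.** The researcher is given a function $\tilde\gamma:\mathbb R^d\to[0,1]$, the *pilot*, with $\|\tilde\gamma-\gamma_0\|_q\le\epsilon$ in $L_q(P_X)$.

The minimax risk is
$$R_n(\epsilon)=\inf_{\hat A}\ \sup_{(P,\tilde\gamma)}\ \mathbb E\big|\hat A(W_1,\dots,W_n,\tilde\gamma)-A_0\big|.$$
The infimum is over measurable, possibly randomized estimators, and the supremum is over pairs satisfying both assumptions. We write $R_n^c(\epsilon)$ when $P_X$ is also required to be atomless. Constants $c,C$ depend only on $(\beta,q,M)$. For $\beta>1$, put
$$\sigma=\frac{\beta}{1+\beta},\qquad \alpha=\frac{\beta-1}{1+\beta},\qquad b=\frac3{1+\beta},\qquad a_n=(n\log n)^{-\alpha}.$$
Then $1+\sigma-2\alpha=b$ and $\alpha+b/3=\sigma>1/2$.

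**Proposition 1.** *Under Assumption 1 with $\beta>1$, $P_X$ is discrete and $P(p(X)\le\lambda)\le C\lambda^\alpha$ for all $\lambda>0$.*

### 2.2 Estimators

**The debiased U-estimator.** Define
$$H_\gamma(w,w')=\operatorname{sgn}(\gamma(x)-\gamma(x'))(y-y').$$
ET partition the pairs $i<j$ into a fixed number of blocks $I_l$. They train $\hat\gamma_l$ on the observations that do not appear in $I_l$, a fixed fraction of the sample, and compute
$$\hat A=\binom n2^{-1}\sum_l\sum_{(i,j)\in I_l}H_{\hat\gamma_l}(W_i,W_j).\tag{2.2}$$
Let $U_n$ be the same statistic with $\gamma_0$ in place of every $\hat\gamma_l$.

**The switched first step.** Let $n_x$ be the number of training observations in cell $x$, and $\bar Y_x$ their mean outcome. For $k\ge1$, set
$$\hat\gamma^{(k)}(x)=\bar Y_x\ \text{ if }n_x\ge k,\qquad \hat\gamma^{(k)}(x)=\tilde\gamma(x)\ \text{ otherwise}.\tag{2.3}$$
This modification delivers all the polynomial improvements for $\beta>1$.

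**The corrected estimator.** The optimal logarithmic factor takes one more step. Suppose that we have $n$ training and $n$ evaluation observations, and put $\eta=\alpha/6$. Call a cell *medium* if $k\le n_x\le n^{2/3}$, and *heavy* if $n_x\ge n^{1-\eta}$.

For a medium cell with outcomes $Y_{x,1},Y_{x,2},\dots$, let $\nu_x=n_x/2$ and $\Xi_x=(\eta\nu_x\log n)^{1/2}$. Draw $J_x\sim\text{Poisson}(\nu_x)$ independently, and for $v\in[0,1]$ define
$$Z_x(\xi,v)=\prod_{r=1}^{J_x}\Big(1+\frac{\mathrm i\xi(Y_{x,r}-v)}{\nu_x}\Big),\qquad
F_x(v)=\frac2{\pi\Xi_x}+\frac2\pi\int_{1/n}^{\Xi_x}\frac{1-\operatorname{Re}Z_x(\xi,v)}{\xi^2}\,d\xi .$$
The product is the standard Poisson estimator of an exponential (see Beskos et al., 2006), and $F_x(v)$ estimates $|\gamma_0(x)-v|$.

The estimator $\check A_k$ is a U-statistic on the evaluation sample, truncated to $[0,1]$. Its symmetric kernel is $F_x(\bar Y_{x'})$ when $x$ is medium and $x'$ is heavy, and $H_{\hat\gamma^{(k)}}$ on all pairs of other types. We set $\check A_k=0$ if some $J_x>n_x$.

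## 3. Asymptotic Theory

Throughout, $\epsilon_n\in(0,1]$. For $\beta<3$ define
$$\epsilon_n^*=n^{-1/(2q)}\,t_n^{1-1/q},\qquad
t_n=\begin{cases}n^{-1/(2+2\beta)},&\beta<2,\\[2pt] n^{-(3-\beta)/6}(\log n)^{(\beta-1)/3},&2\le\beta<3.\end{cases}$$
For $\beta<2$, $\epsilon_n^*$ equals the ET rate $n^{-\rho_{q\beta}}$.

**Theorem 1 (Root-$n$ thresholds).**

*(i) Let $\beta<2$, or let $2\le\beta<3$ and $q<\infty$. Then $R_n(\epsilon_n)=O(n^{-1/2})$ if and only if $\epsilon_n=O(\epsilon_n^*)$.*

*(ii) Let $2\le\beta<3$ and $q=\infty$. Then $\epsilon_n=O(\epsilon_n^*)$ is sufficient for $R_n(\epsilon_n)=O(n^{-1/2})$, and $\epsilon_n=O(\epsilon_n^*\log n)$ is necessary.*

*(iii) Let $\beta\ge3$. Then $R_n(1)=O(n^{-1/2})$.*

The next result describes the risk beyond the threshold. Put
$$s_1=\epsilon_n^{q/(q+\beta)},\qquad s_2=\min\big\{1,\ (\epsilon_n^q/a_n)^{1/(q-1+b)}\big\},$$
with $s_1=s_2=\epsilon_n$ if $q=\infty$. Let
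$$r_n=s_1^{1+\beta}\ \text{ if }\beta\le1,\qquad r_n=\min\{s_1^{1+\beta},\ a_ns_2^b\}\ \text{ if }\beta>1.$$

**Theorem 2 (Minimax risk).** *Suppose that $\beta\le1$, or that $\beta>1$, $q<\infty$ and $s_2\le1/(4\log n)$. Then*
$$R_n(\epsilon_n)\asymp n^{-1/2}+r_n.$$
*In all other cases, the ratio of the two sides lies between $(\log n)^{-C}$ and $(\log n)^C$ for large $n$.*

The following heuristic, which ignores logarithms, explains the formula. Place $N$ small cells of total mass $m$ at distance about $t$ from the score of one large cell. Moving their scores by $t$ changes $A_0$ by about $mt$. The pilot permits this if $mt^q\le\epsilon^q$. The margin condition requires $m\le t^\beta$ for pairs involving the large cell, and $m^2/N\le(t/N)^\beta$ for pairs of small cells. The movement escapes detection if $N\ge nmt^2$. For $\beta>1$, the last two constraints give $mt\le n^{-\alpha}t^b$. At the root-$n$ boundary, this new constraint starts to bind at $\beta=2$.

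Atomless covariates require $\beta\le1$, by Proposition 1. They rule out the large cell, and the answer changes.

**Theorem 3 (Atomless covariates).** *Let $\beta\le1$. Then*
$$R_n^c(\epsilon_n)\asymp n^{-1/2}+\epsilon_n^\kappa,\qquad \kappa=\min\Big\{q,\ \frac{1+\beta}{1+\beta/(2q)}\Big\}.$$
*The estimator (2.2) with $\hat\gamma_l=\tilde\gamma$ attains this rate.*

| $\beta$ | Rate in ET | Root-$n$ threshold | Threshold for atomless $X$ |
|---|---|---|---|
| $1/2$ | $n^{-5/12}$ | $n^{-5/12}$ | $n^{-3/8}$ |
| $1$ | $n^{-3/8}$ | $n^{-3/8}$ | $n^{-5/16}$ |
| $2$ | $n^{-1/3}$ | $n^{-1/3}(\log n)^{1/6}$ | empty class |
| $5/2$ | $n^{-9/28}$ | $n^{-7/24}(\log n)^{1/4}$ | empty class |
| $3$ | $n^{-5/16}$ | no rate needed | empty class |

**Table 1.** First-step accuracy in $L_2$.

ET work at a fixed distribution, whereas least favorable distributions may change with $n$. This distinction does not rescue slower first steps.

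**Theorem 4 (Failure at a fixed distribution).** *Let $\beta<3$, and let $\epsilon_n$ violate the necessary condition in Theorem 1. For every sequence of estimators $\hat A_n$, there are one distribution with binary $Y$, satisfying Assumption 1 for some finite $M$, and nonrandom pilots with $\|\tilde\gamma_n-\gamma_0\|_q\le\epsilon_n$, such that $\sqrt n(\hat A_n-A_0)$ is not bounded in probability. The same holds with atomless covariates if $\beta\le1$ and $\sqrt n\,\epsilon_n^\kappa$ is unbounded.*

**Remark 3.1 (Other margin conditions).** The transitions at $2$ and $3$ rely on the absence of ties. If (2.1) is weakened to $P(0<|\Delta_0|\le t)\le Mt^\beta$, the minimax risk has order $n^{-1/2}+s_1^{1+\beta}$ for every $\beta$ (see Appendix C). If instead the score has a bounded density, inequality (A.1) below bounds the bias by a multiple of $\|\tilde\gamma-\gamma_0\|_2^2$, so the usual $n^{-1/4}$ rate suffices.

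**Remark 3.2 (Scope).** The lower bounds concern guarantees based only on the first-step error. Further knowledge about the learner or about $\gamma_0$ may help. The tuning of $k$ may depend on $(\beta,q,\epsilon_n)$. We do not determine the exact logarithmic factor in Theorem 1(ii) or in the last sentence of Theorem 2.

## 4. Applications to Inequality of Opportunity and the AUC

Let $p_0=\mathbb E[Y]$. The Gini of predictions is $A_0/(2p_0)$. For binary $Y$, ET show that the AUC of $\gamma_0$ is $1/2+A_0/(4p_0(1-p_0))$.

The sample mean, truncated to $[1/4,3/4]$, converts an estimator of $A_0$ into an estimator of either parameter and conversely. The conversion costs a constant factor and an additive $O(n^{-1/2})$. All our lower bounds use binary outcomes. Hence Theorems 1 and 4 hold for both parameters, and Theorems 2 and 3 hold for their risks plus $n^{-1/2}$.

The polynomial gains come with no change in the limit distribution.

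**Proposition 2.** *Fix a distribution satisfying Assumption 1. Let the pilots $\tilde\gamma_l$ take values in $[0,1]$ and be trained outside block $I_l$. Suppose that one of the following holds.*

*(i) $2<\beta<3$; $\|\tilde\gamma_l-\gamma_0\|_q=O_p(n^{-\rho})$ with $\rho>\frac1{2q}+(1-\frac1q)\frac{3-\beta}6$; and $\hat\gamma_l$ is (2.3) with $k=n^{(3-\beta)/3}\log n$.*

*(ii) $\beta>3$, and $\hat\gamma_l$ is (2.3) with $k=1$.*

*(iii) $P_X$ is atomless, $\|\tilde\gamma_l-\gamma_0\|_q=o_p(n^{-1/(2\kappa)})$, and $\hat\gamma_l=\tilde\gamma_l$.*

*Then the estimator (2.2) satisfies $\hat A=U_n+o_p(n^{-1/2})$, and*
$$\sqrt n(\hat A-A_0)\to_d\mathcal N\big(0,\ 4\operatorname{Var}(\mathbb E[H_{\gamma_0}(W_1,W_2)\mid W_1])\big).$$

The Gini and AUC estimators therefore have the normal limits derived by ET. Without the switch, their rate condition cannot be relaxed for any $\beta$.

**Proposition 3.** *For each $\beta>0$ there is a distribution with binary $Y$, satisfying Assumption 1 for some finite $M$, with the following property. Whenever $\epsilon_nn^{\rho_{q\beta}}\to\infty$, there are nonrandom first steps with $L_q$ error at most $\epsilon_n$ for which (2.2) satisfies $\sqrt n(\hat A-A_0)\to_p-\infty$.*

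Circumstances in IOp studies are often categorical. With finitely many untied cells, (2.1) holds for every $\beta$, but its constant matters. The proof of Lemma 2 shows that $K\ge2$ equally likely cells force $M\ge4^{-\beta}K^{\beta-1}$. An approximation that is uniform in the number of such cells must therefore use $\beta\le1$.

## 5. Appendices

### A. Upper bounds

Assumption 1 is maintained in this appendix, and $n$ is large. Write $e=\tilde\gamma-\gamma_0$ and $\tau(s)=\int|e|1\{|e|>s\}\,dP_X$. Then $\tau(s)\le\|e\|_q^qs^{1-q}$ for $q<\infty$, and $\tau(s)=0$ for $s\ge\|e\|_\infty$. In particular $\tau(1)=0$.

For fixed $\gamma$, let $\Delta_\gamma=\gamma(X)-\gamma(X')$ and
$$\mathcal B(\gamma)=A_0-\mathbb EH_\gamma=\mathbb E\big[|\Delta_0|-\operatorname{sgn}(\Delta_\gamma)\Delta_0\big]\ge0 .$$
The integrand is at most $2|\Delta_0|$. It vanishes unless one member of the pair has an error of at least $|\Delta_0|/2$. By symmetry,
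$$\mathcal B(\gamma)\le4\,\mathbb E\big[|\Delta_0|\,1\{|\Delta_0|\le2|\gamma(X)-\gamma_0(X)|\}\big].\tag{A.1}$$
The same inequality holds with both sides restricted to any symmetric set of pairs. Splitting at $|\Delta_0|=2s$ recovers the ET bound in the form
$$\mathcal B(\tilde\gamma)\le Cs^{1+\beta}+8\tau(s).\tag{A.2}$$

**Lemma 1.** *Let $\bar{\mathcal B}=\binom n2^{-1}\sum_l|I_l|\,\mathcal B(\hat\gamma_l)$. The estimator (2.2) satisfies $\mathbb E|\hat A-A_0+\bar{\mathcal B}|\le Cn^{-1/2}$. If every $\mathcal B(\hat\gamma_l)$ is $o_p(n^{-1/2})$, then $\hat A=U_n+o_p(n^{-1/2})$.*

**Proof.** Each pair shares an index with at most $2n$ pairs. Given the training data, the normalized block sum of a kernel $H$ therefore has variance at most $C\,\mathbb EH^2/n$. Taking $H=H_{\hat\gamma_l}$ proves the first claim.

For the second, take $H=H_{\hat\gamma_l}-H_{\gamma_0}$. Its conditional mean is $-\mathcal B(\hat\gamma_l)$. Both signs vanish when $X=X'$, so for every $t>0$,
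$$\mathbb EH^2\le4P(\operatorname{sgn}\Delta_{\hat\gamma_l}\ne\operatorname{sgn}\Delta_0)\le4Mt^\beta+4\mathcal B(\hat\gamma_l)/t .$$
Thus the conditional second moment is $o_p(1)$, and Chebyshev's inequality applies. ∎

**Lemma 2 (Packing).** *Let $I$ be an interval of length $t$.*

*(i) If $P_X$ is atomless, then $P(\gamma_0(X)\in I)\le Ct^{\beta/2}$.*

*(ii) If $\beta>1$ and $\lambda>0$, then $P(p(X)\le\lambda,\ \gamma_0(X)\in I)\le2\lambda+C\lambda^\alpha t^\sigma$.*

*(iii) If $\beta>1$, $\nu\ge1$ and the training sample has size $n$, then*
$$\mathbb E\big[e^{-n_X/\nu}1\{\gamma_0(X)\in I\}\big]\le C\{\nu/n+(\nu/n)^\alpha t^\sigma\}.$$

**Proof.** Let $S=\{x:p(x)\le\lambda,\ \gamma_0(x)\in I\}$ and $m=P_X(S)$. Cut $I$ into $J$ equal pieces. By Cauchy–Schwarz, with probability at least $m^2/J$ both $X$ and $X'$ lie in $S$ and have scores in the same piece. Also $P(X=X'\in S)\le\lambda m$. Hence
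$$m^2/J\le\lambda m+M(t/J)^\beta .$$
Taking $\lambda=0$ and $J=1$ gives (i).

For (ii), suppose $m\ge2\lambda$ and take $J=\lfloor m/(2\lambda)\rfloor\ge m/(4\lambda)$. Then $\lambda m\le M(4\lambda t/m)^\beta$, that is, $m^{1+\beta}\le4^\beta M\lambda^{\beta-1}t^\beta$.

For (iii), the binomial law of $n_x$ gives
$$\mathbb Ee^{-n_x/\nu}\le e^{-np(x)/(2\nu)}=\int_0^\infty1\{p(x)\le2\nu z/n\}\,e^{-z}\,dz .$$
Apply (ii) inside the integral. ∎

**Lemma 3.** *Let $\beta>1$, $1\le k\le n^{2/3}$ and $0<s\le k^{-1/2}$.*

*(i) Given the training data, on which the pilot may depend,*
$$\mathbb E\big[|\Delta_0|\,1\{|\Delta_0|\le2|e(X)|,\ n_X<k\}\big]\le2\tau(s)+V,$$
*where $V\geq0$ and $\mathbb EV\le C\{n^{-2/3}+(k/n)^\alpha s^{1+\sigma}\}$.*

*(ii) For every nonrandom set $\mathcal S$, unconditionally,*
$$\mathbb E\big[|\Delta_0|\,1\{|\Delta_0|\le2|\bar Y_X-\gamma_0(X)|,\ n_X\ge k,\ X'\in\mathcal S\}\big]\le C\{n^{-2/3}+P_X(\mathcal S)\,n^{-\alpha}k^{-b/2}\}.$$

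**Proof.** In (i), pairs with $|\Delta_0|>2s$ contribute at most $2\tau(s)$. For the others, use $1\{n_X<k\}\le e^{1-n_X/k}$ and apply Lemma 2(iii) given $X'$. Their expected contribution is at most $Cs\{k/n+(k/n)^\alpha s^\sigma\}$, and $sk/n\le n^{-2/3}$.

In (ii), pairs with $|\Delta_0|\le n^{-1/3}$ contribute at most $Mn^{-2/3}$. Divide the others into shells $t<|\Delta_0|\le2t$, where $t=2^jn^{-1/3}<1$. On $\{n_x\ge k\}$, Hoeffding's inequality gives
$$P(|\bar Y_x-\gamma_0(x)|>t/2\mid n_x)\le2e^{-kt^2/4}e^{-n_xt^2/4}.$$
By Lemma 2(iii) with $\nu=4/t^2$, applied given $X'$, the shell contributes at most
$$C\,P_X(\mathcal S)\,e^{-kt^2/4}\{(nt)^{-1}+n^{-\alpha}t^b\}.$$
Summing over the shells proves (ii). ∎

Taking $s=k^{-1/2}$ and $\mathcal S=\mathbb R^d$, we obtain from (A.1)
$$\mathcal B(\hat\gamma^{(k)})\le8\tau(k^{-1/2})+V',\qquad V'\ge0,\quad \mathbb EV'\le C\{n^{-2/3}+n^{-\alpha}k^{-b/2}\}.\tag{A.3}$$

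**Lemma 4.** *Let $\beta>1$, $12\log n\le k\le n^{2/3}$ and $s=(k\log n)^{-1/2}$. For a nonrandom pilot,*
$$\mathbb E|\check A_k-A_0|\le C\{n^{-1/2}+a_ns^b+\tau(s)\}.$$

**Proof.** *Step 1: reductions.* Give each medium cell an unlimited supply of further independent outcomes. Since $P(J_x>n_x\mid n_x)\le e^{-n_x/6}\le n^{-2}$, using them changes the estimator with probability at most $1/n$.

Let $\mathcal G$ be the event that $p(x)\le2\max\{n_x,k\}/n$ for all $x$. A violation requires $np(x)>24\log n$ and $n_x<np(x)/2$. Chernoff's bound and a union bound over at most $n$ cells give $P(\mathcal G^c)\le n^{-2}$. As the estimator is bounded, we may work on $\mathcal G$, which depends only on the training covariates. We may also ignore the truncation, which reduces the error.

On $\mathcal G$, all non-heavy cells belong to $\mathcal S=\{x:p(x)\le2n^{-\eta}\}$. With $\mathcal M$ the set of medium cells, Lemma 2(ii) gives
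$$P_X(\mathcal M)\le Cn^{-\alpha/3}=Cn^{-2\eta},\qquad P_X(\mathcal S)\le Cn^{-\alpha\eta}.\tag{A.4}$$

*Step 2: one medium cell.* In Steps 2 and 3, condition on the training covariates. Fix $v\in[0,1]$ and put $u=\gamma_0(x)-v$. The Poisson generating function gives $\mathbb EZ_x=e^{\mathrm i\xi u}$ and $\mathbb E|Z_x|^2\le e^{\xi^2/\nu_x}$. So for $\xi\le\Xi_x$, the variance of $Z_x$ is at most $n^\eta\xi^2/\nu_x$. By Minkowski's inequality,
$$\operatorname{Var}F_x(v)\le Cn^\eta(\log n)^2/n_x.\tag{A.5}$$
Since $|u|=\frac2\pi\int_0^\infty(1-\cos\xi u)\xi^{-2}d\xi$,
$$\big|\mathbb EF_x(v)-|u|\big|\le\frac1n+\Big|\int_{\Xi_x}^\infty\frac{\cos\xi u}{\xi^2}d\xi\Big|\le\frac1n+\frac3{\Xi_x(1+\Xi_x|u|)}.\tag{A.6}$$
Indeed, the integral is at most $1/\Xi_x$ in absolute value, and at most $2/(\Xi_x^2|u|)$ after integration by parts.

*Step 3: medium–heavy pairs.* Let
$$T(v)=\sum_{x\in\mathcal M}p(x)\{F_x(v)-|\gamma_0(x)-v|\}.$$
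The summands are independent and $p(x)/n_x\le2/n$. Hence (A.4) and (A.5) give $\operatorname{Var}T(v)\le C/n$.

For the mean, group the cells by $\lambda\le n_x<2\lambda$, where $\lambda=2^jk\le n^{2/3}$. In such a group, $p(x)\le4\lambda/n$ and $1/\Xi_x\asymp h_\lambda:=(\lambda\log n)^{-1/2}$. Use
$$(1+|u|/h_\lambda)^{-1}=\int_0^\infty1\{|u|\le zh_\lambda\}(1+z)^{-2}dz,$$
Lemma 2(ii), and $\sigma<1$. The last term of (A.6), summed over the group with weights $p(x)$, is then at most
$$Ch_\lambda\{\lambda/n+(\lambda/n)^\alpha h_\lambda^\sigma\}\le C\{\sqrt\lambda/n+a_nh_\lambda^b\}.$$
Summing over $j$ gives $\mathbb E|T(v)|\le C(n^{-1/2}+a_ns^b)$, uniformly in $v$.

By independence, this bound also holds at $v=\bar Y_{x'}$ for a heavy cell $x'$. Replacing $|\gamma_0(x)-\bar Y_{x'}|$ by $|\gamma_0(x)-\gamma_0(x')|$ costs at most $P_X(\mathcal M)\,n^{-(1-\eta)/2}\le Cn^{-1/2}$ in expectation. Summing over heavy $x'$ with weights $2p(x')$ bounds the contribution of these pairs to the bias.

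*Step 4: the other pairs.* Apply (A.1) on this symmetric set and distinguish three cases.

- If $n_X<k$, Lemma 3(i) gives $C\{\tau(s)+n^{-2/3}+a_ns^b\}$.
- If $n_X>n^{2/3}$, Lemma 3(ii) with $n^{2/3}$ in place of $k$ gives $C(n^{-2/3}+n^{-\sigma})$.
- If $X$ is medium, then $X'$ is not heavy, so $X'\in\mathcal S$. Lemma 3(ii) gives $C(n^{-2/3}+n^{-\alpha\eta}n^{-\alpha}k^{-b/2})\le C(n^{-2/3}+a_ns^b)$.

*Step 5: evaluation noise.* By (A.4)–(A.6), the kernel has expected square at most $1+Cn^{-\eta}(\log n)^2$ on $\mathcal G$. The variance bound in Lemma 1 shows that the evaluation sample adds $O(n^{-1/2})$ to the risk. ∎

### B. Lower bounds

We use the method of two fuzzy hypotheses (Tsybakov, 2009). A *hard pair with separation $d_n$* consists, for each large $n$, of a covariate law, a pilot, and two random scores $\gamma^0,\gamma^1$ for a binary outcome. Writing $A(\gamma)=\mathbb E|\Delta_\gamma|$ and $\bar\gamma=\int\gamma\,dP_X$, we require the following.

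- **(H1)** Every realization satisfies Assumption 1. Assumption 2 holds with $\epsilon=\epsilon_n$ with probability tending to one.
- **(H2)** The total variation distance between the two mixture laws of the sample tends to zero.
- **(H3)** $\mathbb EA(\gamma^1)-\mathbb EA(\gamma^0)\ge d_n$ and $\mathbb E\bar\gamma^1=\mathbb E\bar\gamma^0$. All four variables have variance $o(d_n^2)$.

Choose one hypothesis by a fair coin. With probability tending to one, $A(\gamma)$ is within $d_n/4$ of its mean under that hypothesis. An estimate with error below $d_n/4$ then identifies the coin. By (H2), uniformly over estimators,
$$P\big(\text{Assumption 2 holds and }|\hat A-A(\gamma)|\ge d_n/4\big)\ge1/2-o(1).\tag{B.1}$$
In particular $R_n(\epsilon_n)\ge cd_n$. All of this applies along subsequences as well.

**Lemma 5.** *Let $q<\infty$. For each integer $D\ge1$ there are symmetric laws $\Pi_0,\Pi_1$ on $\{-2D,\dots,2D\}$ with the following properties, where the constants do not depend on $D$.*

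*(i) $\mathbb E_0|U|^{2q}+\mathbb E_1|U|^{2q}\le C$.*

*(ii) $\mathbb E_1|U+o|-\mathbb E_0|U+o|\ge c$ for all $o\in[0,1/4]$.*

*(iii) $\|\mathbb E_1f(U)-\mathbb E_0f(U)\|\le C\sup_{|u|\le2D}\|f^{(2D)}(u)\|$ for every smooth $f$ with values in a finite-dimensional normed space.*

**Proof.** Let $r=\lceil2q\rceil+2$ and $\varphi(z)=(2z-1)_+^{r+1}$. Consider the Bernstein polynomial
$$Q(z)=\sum_{j=D+1}^{2D}\varphi\Big(\frac j{2D}\Big)\binom{2D}jz^j(1-z)^{2D-j},$$
and write $g(\xi)=Q(\sin^2(\xi/2))=\sum_{|l|\le2D}g_le^{\mathrm il\xi}$. The coefficients are real and symmetric, and they sum to $Q(0)=0$.

The finite-difference formula for derivatives of Bernstein polynomials gives $\|Q^{(j)}\|_\infty\le\|\varphi^{(j)}\|_\infty$ on $[0,1]$ for $j\le r$. Hence $|g_l|\le C(1+|l|)^{-r}$. By Jensen's inequality $Q\ge\varphi$, so $g_0\ge c$. Thus $S=\sum g_l^+=\sum g_l^-$ lies in $[c,C]$. Set $\Pi_0(l)=g_l^+/S$ and $\Pi_1(l)=g_l^-/S$. Part (i) follows.

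Fejér's identity $|l|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos l\xi}{2\sin^2(\xi/2)}d\xi$ yields
$$G_j:=-\sum_lg_l|l+j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{g(\xi)\cos j\xi}{2\sin^2(\xi/2)}\,d\xi .$$
Since $g\ge0$, we have $|G_1|\le G_0$ and $G_0\ge g_0/2$. For integer $l$, $|l+o|=(1-o)|l|+o|l+1|$. The difference in (ii) therefore equals $\{(1-o)G_0+oG_1\}/S\ge G_0/(2S)$.

Finally, let $(\mathsf Zf)(l)=\{2f(l)-f(l+1)-f(l-1)\}/4$. Then $\sum g_lf(l)=(Q(\mathsf Z)f)(0)$. The absolute coefficients of $\mathsf Z$, and those of $1-\mathsf Z$, sum to one. Every term of $Q(\mathsf Z)$ contains the factor $\mathsf Z^D$, and
$$\|\mathsf Z^Df(l)\|\le4^{-D}\sup_{|u-l|\le D}\|f^{(2D)}(u)\|.$$
Since $0\le\varphi\le1$ and the binomial coefficients sum to at most $4^D$, part (iii) follows. ∎

**Lemma 6.** *There is $c_1>0$ such that a hard pair with separation $cmh$ exists whenever the positive sequences $m,h$ and the integer sequences $D,N\geq1$ satisfy:*

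*(a) $N\to\infty$, $24Dh\le1$ and $m\le c_1$;*

*(b) $m\le h^\beta$ and $m^2N^{\beta-1}\le h^\beta$;*

*(c) $m^{1/q}h\le c_1\epsilon_n$ if $q<\infty$, and $2Dh\le\epsilon_n$ if $q=\infty$;*

*(d) $N(12Dnmh^2/N)^D\to0$.*

**Proof.** Take a *background* cell with mass $1/4$ and score $1/4$, and an *anchor* cell with mass $3/4-m$ and score $1/2$. Add $N$ *small* cells, each of mass $m/N$, with scores
$$\tfrac12+h(U_j+o_j),\qquad o_j=\frac{N+j}{8N},\quad j=1,\dots,N.$$
The $U_j$ are i.i.d. from $\Pi_0$ or from $\Pi_1$; if $q=\infty$, use the laws constructed for $q=1$. The pilot is the score with all $U_j=0$. By (a), the small cells have scores in $[3/8,5/8]$.

*(H1).* We bound the probability that two distinct cells have scores within $u$. Pairs containing the background are at least $1/8$ apart and contribute at most $8^\beta u^\beta$. Anchor–small pairs are at least $h/8$ apart and contribute at most $2m(8u/h)^\beta\le2\cdot8^\beta u^\beta$.

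The scores of the small cells are distinct points of a lattice with spacing $h/(8N)$. Small–small pairs therefore contribute at most
$$m^2\min\{1,16u/h\}\,1\{u\ge h/(8N)\}.$$
This is at most $16m^2(u/h)^\beta$ if $\beta\le1$, and at most $16m^2(8N)^{\beta-1}(u/h)^\beta$ if $\beta>1$. By (b), condition (2.1) holds.

For $q<\infty$, the pilot error to the power $q$ is $mh^qN^{-1}\sum_j|U_j|^q$. By Lemma 5(i) and Chebyshev's inequality, this is at most $Cmh^q$ with probability tending to one. For $q=\infty$ the error is at most $2Dh$. Now apply (c).

*(H2).* Suppose that small cell $j$ is observed $\nu$ times. Let $f(u)$ be the probability vector of its $\nu$ outcomes when $U_j=u$, and put $\pi=1/2+h(u+o_j)$. Coordinatewise,
$$f(u+v)/f(u)=\prod_{i\le\nu}(1+hv\,\omega_i),\qquad \omega_i=\frac{y_i-\pi}{\pi(1-\pi)}.$$
Under $f(u)$, the $\omega_i$ are independent and centered with variance at most $6$. Products over distinct index sets are orthogonal, so Cauchy–Schwarz gives
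$$\|f^{(2D)}(u)\|_{\ell_1}\le(2D)!\,(6h^2)^D\binom\nu{2D}^{1/2}.$$
Moreover, $\mathbb E\binom\nu{2D}\le(nm/N)^{2D}/(2D)!$ and $\sqrt{(2D)!}\le(2D)^D$. By Lemma 5(iii), the expected total variation distance for this cell is at most $C(12Dnmh^2/N)^D$. Given the covariates, different cells are independent under each mixture. Sum over the cells and use (d).

*(H3).* Pairs containing the background contribute linearly in the $U_j$, which have mean zero under both laws. Anchor–small pairs contribute at least $cmh$ to the difference in means, by Lemma 5(ii). Small–small pairs contribute at most $Cm^2h$ in absolute value, which is absorbed when $c_1$ is small. The means of $\bar\gamma$ agree by symmetry. Changing one $U_j$ by $\delta$ changes $A$ and $\bar\gamma$ by at most $2mh|\delta|/N$. The Efron–Stein inequality bounds their variances by $Cm^2h^2/N$. ∎

**Lemma 7.** *Let $\beta>1$. Suppose that the positive sequences $t\le1/\log n$ and $\mu$ satisfy*
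$$n^{-1/2}\le\mu t\le\min\{t^{1+\beta},\ a_nt^b\}.$$
*Suppose also that $\mu t^q\le\epsilon_n^q$ if $q<\infty$, and $t\log n\le\epsilon_n$ if $q=\infty$. Then there is a hard pair with separation $c\mu t$.*

**Proof.** For a small constant $\delta$, apply Lemma 6 with
$$h=\delta t,\qquad m=\delta^{1+\beta}\mu,\qquad D=\lceil\log n\rceil,\qquad N=\lceil\mu t^2n\log n\rceil.$$
Since $\mu\le1$, we have $\mu t^2\ge(\mu t)^2\ge1/n$. Thus $\log n\le N\le2\mu t^2n\log n$. Conditions (a), (c) and the first part of (b) are immediate. From $\mu^{1+\beta}\le(n\log n)^{1-\beta}t^{2-\beta}$ we get
$$m^2N^{\beta-1}\le\delta^{2+2\beta}2^{\beta-1}t^\beta\le h^\beta .$$
Finally, $12Dnmh^2/N\le24\delta^{3+\beta}\le e^{-2}$. The expression in (d) is therefore at most $Nn^{-2}\to0$. ∎

### C. Proofs of the main results

**Proof of Proposition 1.** Apply Lemma 2(ii) with $I=[0,1]$. Letting $\lambda\downarrow0$ gives $P(p(X)=0)=0$. ∎

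**Proof of Theorem 2.** *Upper bound.* We have $\tau(s_1)\le s_1^{1+\beta}$. Lemma 1 and (A.2) give
$$R_n(\epsilon_n)\le C(n^{-1/2}+s_1^{1+\beta}).\tag{C.1}$$
For $\beta>1$ we also have $\tau(s_2)\le a_ns_2^b$. Inequality (A.3) with $k=\min\{s_2^{-2},n^{2/3}\}$ gives
$$R_n(\epsilon_n)\le C(n^{-1/2}+n^{-\alpha}s_2^b).\tag{C.2}$$
If $s_2\le1/(4\log n)$, Lemma 4 with $k=\min\{(s_2^2\log n)^{-1},n^{2/3}\}$ gives, for every $q\le\infty$,
$$R_n(\epsilon_n)\le C(n^{-1/2}+a_ns_2^b).\tag{C.3}$$
When the cap on $k$ binds, we have used that $\tau$ is nonincreasing and $n^{-\alpha}k^{-b/2}=n^{-\sigma}$. In these choices of $k$, $n$ stands for the training sample size, which affects only the constants.

*Parametric lower bound.* Take two cells with scores $1/4$ and $3/4$, and an exact pilot. Give the first cell mass $\pi=1/4$ or $\pi=1/4+n^{-1/2}$. The two sample laws have bounded Kullback–Leibler divergence, and $A_0=\pi(1-\pi)$. Le Cam's two-point bound gives $R_n(\epsilon_n)\ge cn^{-1/2}$.

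*Lower bound for $\beta\le1$.* Apply Lemma 6 with $h=\delta s_1$, $m=\delta h^\beta$, $D=2$ and $N=n^3$, for a small constant $\delta$. The separation is $cs_1^{1+\beta}$.

*Lower bound for $\beta>1$.* Let $t^*=\max\{s_1,s_2\}$ and $\mu^*=r_n/t^*$. Then $\mu^*t^*\le\min\{(t^*)^{1+\beta},a_n(t^*)^b\}$. For $q<\infty$, checking $t^*=s_1$ and $t^*=s_2$ separately gives $\mu^*(t^*)^q\le\epsilon_n^q$.

If $q<\infty$ and $s_2\le1/(4\log n)$, then $\epsilon_n^q\le a_n$, so $t^*\le1/\log n$ for large $n$. In this case take $(t,\mu)=(t^*,\mu^*)$. Otherwise take $t=t^*/\log n$ and $\mu=\mu^*/(\log n)^\beta$. Lemma 7 gives $R_n(\epsilon_n)\ge c\mu t$ along the indices where $\mu t\ge n^{-1/2}$. The parametric bound covers the remaining indices. ∎

**Proof of Theorem 1.** *Sufficiency.* Let $\epsilon_n=O(\epsilon_n^*)$. If $\beta<2$, then $s_1=O(t_n)$ and $t_n^{1+\beta}=n^{-1/2}$, so (C.1) applies. If $2\le\beta<3$, then $s_2=O(t_n)$ and $a_nt_n^b=n^{-1/2}$, so (C.3) applies. For (iii), use (C.2) and $\alpha\ge1/2$.

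*Necessity.* Pass to a subsequence on which the ratio of $\epsilon_n$ to the claimed necessary rate diverges. We exhibit a hard pair with $\sqrt n\,d_n\to\infty$. For $\beta\le1$, the pair in the preceding proof has this property.

For $1<\beta<3$, note that $(3-\beta)/6>1/(2+2\beta)$ exactly when $\beta<2$. Hence, for large $n$,
$$\min\{t_n^{1+\beta},\ a_nt_n^b\}=n^{-1/2}.$$
Let $K_n\to\infty$ slowly, and put $t=K_nt_n$ and $\mu=K_n^bn^{-1/2}/t$. For finite $q$, we have $\mu t^q=K_n^{q-1+b}(\epsilon_n^*)^q$. Since $b<1+\beta$, Lemma 7 applies and gives separation $cK_n^bn^{-1/2}$. This covers all $q<\infty$ and also part (ii).

There remains the case $q=\infty$ with $1<\beta<2$. Choose $\zeta$ with
$$\frac\sigma2<\zeta<\frac\sigma{2(\beta-1)}.$$
In Lemma 6 take $h=K_nt_n=o(\epsilon_n)$ with $K_n\le\log n$, $m=h^\beta$ and $N=\lceil n^\zeta\rceil$. Both $h^{-\beta}$ and $nmh^2$ equal $n^{\sigma/2+o(1)}$. So (b) holds, and (d) holds for a large constant $D$. Conditions (a) and (c) hold for large $n$. The separation is $cK_n^{1+\beta}n^{-1/2}$. ∎

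**Proof of Theorem 3.** *Upper bound.* By (A.1) and Lemma 2(i), for every $s\ge0$,
$$\mathcal B(\tilde\gamma)\le Cs^{1+\beta}+C\int|e|^{1+\beta/2}1\{|e|>s\}\,dP_X .$$
If $q\le1+\beta/2$, take $s=0$ and use $|e|\le1$. Otherwise take $s=\|e\|_q^{1/(1+\beta/(2q))}$. The integral is then at most $\|e\|_q^qs^{1+\beta/2-q}$, and it vanishes if $q=\infty$. In both cases,
$$\mathcal B(\tilde\gamma)\le C\|e\|_q^\kappa.\tag{C.4}$$
Now apply Lemma 1.

*Lower bound.* For the parametric term, repeat the two-point argument with two atomless components whose scores are uniform on $[1/4,5/16]$ and on $[11/16,3/4]$.

For the other term, let $h\le1/16$, $a=h^{\beta/2}/4$ and $m\le a$. Divide an atomless covariate space into an anchor of mass $a$, $N=\lceil n^3/a^2\rceil$ pieces of mass $m/N$, and a background. Let $\gamma^0=\tilde\gamma$ be uniformly distributed on $[1/2,1/2+h/4]$ within the anchor and within each piece, and on $[1/4,5/16]$ within the background. Obtain $\gamma^1$ by adding $\pm h$ on each piece, with independent fair signs.

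Outside the background, the conditional density of the score is at most $4/h$. The probability in (2.1), at distance $u$, is therefore at most
$$4a^2\min\{1,8u/h\}+\min\{1,32u\}+1\{u\ge1/8\}\le Mu^\beta .$$
The two sample laws agree unless some piece is observed twice, which has probability at most $n^2/N$.

By Jensen's inequality, the random signs do not decrease the expected absolute difference of any pair. For anchor–piece pairs they increase it by at least $3h/4$. The variances in (H3) are at most $Cm^2h^2/N$. We thus have a hard pair with separation $amh$ whenever $m^{1/q}h\le\epsilon_n$.

If $q>1+\beta/2$, take $m=a$ and $h=\epsilon_n^{1/(1+\beta/(2q))}/16$. Otherwise take $h=1/16$ and $m=a\epsilon_n^q$. In both cases $amh\ge c\epsilon_n^\kappa$. ∎

**Proof of Theorem 4.** The preceding proofs give a hard pair with $\sqrt n\,d_n\to\infty$ along a subsequence. We combine infinitely many of its members, following the approach to individual lower bounds in Antos and Lugosi (1998).

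Let $\ell_k=4^{-k}/2$ for $k\ge1$, and let the weights $w_k\propto\ell_k^\beta$ sum to one. On disjoint regions of mass $w_k$, place copies of the covariate law of the hard pair at sample sizes $n_k$, chosen below. Independently for each $k$, toss a fair coin and draw a score $\gamma_k$ from the selected hypothesis. On region $k$, set
$$\gamma_0=\tfrac14+\ell_k(2+\gamma_k)\in[1/4,5/8].$$
Scores in regions $k<k'$ differ by at least $\ell_k$. For every realization,
$$P(X\ne X',|\Delta_0|\le u)\le M\sum_kw_k^2(u/\ell_k)^\beta+2\sum_{k:\ell_k\le u}w_k\le Cu^\beta .$$
At sample size $n_k$, use the correspondingly rescaled pilot on region $k$ and the true score elsewhere. Its error is at most that of the original pilot.

Condition on all regions other than $k$. Then
$$A_0=w_k^2\ell_kA(\gamma_k)+c_k\bar\gamma_k+\text{constant},$$
where $c_k$ depends only on $\ell_k$ and the weights. An observation in region $k$ can be simulated from an observation $(X,Y)$ of the hard pair by drawing a Bernoulli outcome with mean $1/4+\ell_k(2+Y)$. So total variation does not increase. By (H3), inequality (B.1) holds with separation $w_k^2\ell_kd_{n_k}$, uniformly over the contents of the other regions.

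We can therefore choose $n_k$ increasing so fast that, with probability at least $1/3$, the pilot has error at most $\epsilon_{n_k}$ and $\sqrt{n_k}|\hat A_{n_k}-A_0|\ge k$. Let $f_k$ be the conditional probability of this event given all the scores. Fatou's lemma gives $\mathbb E\limsup_kf_k\ge1/3$, so some realization has $\limsup_kf_k\ge1/3$. Fix that realization. At every sample size for which no admissible pilot has been assigned, use $\gamma_0$ itself. The construction preserves atomlessness. ∎

**Proof of Remark 3.1.** The bound (C.1) does not use the absence of ties. For the lower bound, set all $o_j=1/4$ in Lemma 6. Distinct scores are then at least $h/4$ apart, and pairs containing a small cell have probability at most $2m$. The second inequality in (b) is no longer needed, so the parameters used for $\beta\le1$ work for every $\beta$. For the last claim, a bounded score density bounds the conditional expectation in (A.1), given $X$, by a multiple of $e(X)^2$. ∎

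**Proof of Proposition 2.** By Lemma 1 and the central limit theorem for U-statistics, it suffices to show that $\mathcal B(\hat\gamma_l)=o_p(n^{-1/2})$. In case (i), $n^{-\alpha}k^{-b/2}=n^{-1/2}(\log n)^{-b/2}$, and the condition on $\rho$ gives $\tau(k^{-1/2})=o_p(n^{-1/2})$. In case (ii), $\tau(1)=0$ and $\alpha>1/2$. Both cases follow from (A.3). Case (iii) follows from (C.4). ∎

**Proof of Proposition 3.** Take an anchor with mass $1/2$ and score $1/2$. Distribute the remaining mass over cells $j\ge2$ in proportion to $2^{-j\beta}$, and give cell $j$ the score $1/2+2^{-j}$. Cell $j$ is at least $2^{-j-1}$ away from the anchor and from all later cells. Summing a geometric series gives (2.1).

Choose $j=j_n$ so that $2^{-j}=K_nn^{-1/(2+2\beta)}$ with $K_n\to\infty$ slowly. Let the first step equal $1/2-2^{-j}$ on cell $j$ and $\gamma_0$ elsewhere. For large $n$, its error is at most $C2^{-j(1+\beta/q)}\le\epsilon_n$; for the other $n$, use $\gamma_0$. This first step reverses the order of cell $j$ and the anchor, so
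$$\mathcal B\ge c2^{-j(1+\beta)}=cK_n^{1+\beta}n^{-1/2}.$$
Lemma 1 completes the proof. ∎
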